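# Null-Free False Discovery Rate Control Beyond the Permutation Limit with I.I.D. Replicates

Claude

*Autonomous unpublished manuscript*

*Abstract:* Decoy permutations control the false discovery rate (FDR) without a null distribution. With few replicates, however, they cannot reliably report a short list of discoveries, no matter how strong the signals are. We ask whether this limit belongs to null-free inference or only to permutations.

Suppose that the variables are independent and that each true null has i.i.d. samples from its own unknown distribution. For two groups of size $n/2\ge2$, we prove that a level-$\alpha$ procedure can detect any $k$ sufficiently large shifts of either sign if and only if $\alpha k\ge1/(2^{n-1}-1)$. For merely exchangeable samples the condition is $\alpha k\ge2/\binom n{n/2}$. The gain comes from decoys that split the samples into groups of the wrong sizes.

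The constant $1/(2^{n-1}-1)$ is also the exact worst-case i.i.d. tail probability of the absolute $t$-value at every sufficiently large critical value. It is attainable as a familywise error rate under arbitrary dependence between variables, provided that the null parts of the sample vectors are i.i.d. With three replicates per group, where two-sided permutation $p$-values stop at 0.1, the test $|t|>\sqrt{28}$ has level 0.0375 under every i.i.d. null.

## 1. Introduction

### 1.1 Permutation approaches to FDR control

Case-control experiments in biology often measure thousands of variables on a handful of samples. A parametric null distribution can hardly be checked on so few samples, so the FDR (Benjamini and Hochberg, 1995) is often controlled by permutation.

He et al. (2018) gave a finite-sample method of this kind. The score of each variable competes with decoy scores computed from permuted samples, and the variable is labelled as a target or a decoy. The FDR of the top-ranked targets is estimated by $(D+1)/(rT)$, where $D$ and $T$ count decoys and targets, and $r$ is the odds of a decoy label against a target label under the null.

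Such a procedure reports either nothing or at least $1/(\alpha r)$ discoveries, and the useful values of $r$ are limited by the number of permutations. The microarray data of He et al. have three cases and three controls. Six samples can be divided into two triples in only ten ways. A two-sided procedure that labels every strong signal as a target therefore has $r\le9$, and it cannot report one or two genes at level 0.05. Recent pooled and competition-based methods have similar limits (Ignatiadis and Roquain, 2026; Lee et al., 2026).

He et al. take exchangeability as their null hypothesis. They observe that for independent samples it amounts to the samples being identically distributed. Independent replicates are the usual model for such experiments. This raises a question: is anything lost by using only their exchangeability?

### 1.2 Our approach to FDR control

We show that something is lost, and we determine exactly how much for strong signals. Our approach, the *split-decoy approach*, cuts the range of each variable at a point chosen without looking at the group labels. The variable is a target if the cut separates the cases from the controls, and a decoy otherwise.

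For i.i.d. samples and a suitable cut, every unbalanced split is at least as likely as a given balanced one. In a three-against-three design the target thus has 30 competitors instead of 9.

We obtain four results, all for groups of size at least two.

1. Two split-decoy procedures control the FDR for independent variables with i.i.d. null samples.
2. We find the exact minimum number of strong signals that any null-free procedure needs, under both the i.i.d. null and the exchangeable null. In balanced designs the two thresholds differ by a factor asymptotic to $\sqrt{\pi n/2}$.
3. We prove a sharp bound on the probability that i.i.d. points in a metric space form two widely separated groups. It gives familywise error rate (FWER) control below the permutation limit for dependent variables with i.i.d. null sample vectors.
4. We determine the exact worst-case far tail of the two-sample $t$-value for i.i.d. samples. For balanced designs we also give a bound at a moderate critical value.

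Section 2.1 formulates the problem, Sections 2.2–2.4 give the procedures, and Section 2.5 states the theorems. Section 3 compares the procedures, and Section 4 specializes the results to three replicates. Section 5 discusses related works and Section 6 concludes. The proofs are in the Supplementary Material at the end.

## 2. The split-decoy approach

### 2.1 Problem formulation

There are $m$ real variables, each observed on $n_1\ge2$ cases and $n_0\ge2$ controls. Put $n=n_0+n_1$ and $N=\binom n{n_1}$. The FDR is the expected value of the number of rejected true nulls divided by the number of rejections, with $0/0=0$. The FWER is the probability of rejecting some true null. Procedures may be randomized.

We consider three models.

- **(EX)** The variables are independent, and the samples of each true null are exchangeable. This is the model of He et al. (2018).
- **(IID)** The variables are independent, and the samples of each true null are i.i.d.
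- **(DEP)** The variables may be dependent. The $n$ vectors formed by the true null variables, one vector per sample, are i.i.d.

The null distributions are unknown, may differ between variables, and may have atoms. The distributions of the false nulls are unrestricted.

To describe power, take continuous distributions $F_1,\dots,F_m$ and a set $J$ of $k$ variables. Draw all samples independently, those of variable $j$ from $F_j$. For $j\in J$, add $u_j$ to the cases and $v_j$ to the controls. A procedure **resolves $k$ signals** if, for every such $F_1,\dots,F_m$ and $J$,

$$\Pr(\text{all of }J\text{ is rejected})\to1\quad\text{as }\min_{j\in J}|u_j-v_j|\to\infty,$$

uniformly in the $u_j$ and $v_j$. This is a weak requirement, since it asks only that arbitrarily large shifts be found.

Two constants govern the results. For $p,q\ge0$, let

$$f(p,q)=p^{n_1}q^{n_0}+p^{n_0}q^{n_1},\qquad g(p,q)=(p+q)^n-p^n-q^n,$$

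and define

$$\kappa=\sup_{0<p<1}\frac{f(p,1-p)}{g(p,1-p)},\qquad
\kappa_{\rm ex}=\begin{cases}2/N,&n_0=n_1,\\ 1/N,&n_0\ne n_1.\end{cases}\tag{2.1}$$

By homogeneity,

$$f(p,q)\le\kappa\,g(p,q)\qquad\text{for all }p,q\ge0.\tag{2.2}$$

The ratio in (2.1) vanishes at both endpoints, so its supremum is attained. The binomial expansion of $g$ contains $f/\kappa_{\rm ex}$ and further positive terms. Hence $\kappa<\kappa_{\rm ex}\le1/3$.

If $n_0=n_1$, the inequality $p^iq^{n-i}+p^{n-i}q^i\ge2(pq)^{n/2}$ shows that the supremum is at $p=1/2$. Thus

$$\kappa=\frac1{2^{n-1}-1},$$

and Stirling's formula gives $\kappa_{\rm ex}/\kappa\sim\sqrt{\pi n/2}$.

Finally, a *cut* at $z$ divides the samples of a variable into those at most $z$ and those above $z$. The cut *matches* if these two parts are the cases and the controls, in either order.

### 2.2 The midrange procedure

The first procedure is for balanced designs with $n_0=n_1=a\ge3$. It is deterministic and does not depend on the location or scale of any variable. Let

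$$\theta=\frac{a}{2(2a-1)}\cdot\frac{(a-1)^{a-1}(a-2)^{a-2}}{(2a-3)^{2a-3}}.$$

*Algorithm 1: the midrange procedure*

1. For each variable $j$, let $\ell_j$ and $h_j$ be its smallest and largest samples. Set $L_j=T$ if the cut at $(\ell_j+h_j)/2$ matches, and $L_j=D$ otherwise.
2. Set $r=1/\theta-1$ and $S_j=-d_j$, where
$$d_j=\max_i\frac{\min(X_{ji}-\ell_j,\ h_j-X_{ji})}{h_j-\ell_j}.$$
If $h_j=\ell_j$, take $d_j=1/2$.
3. Order the variables by decreasing $S_j$, breaking ties by index. Let $T_k$ and $D_k$ count the labels $T$ and $D$ among the first $k$.
4. Reject the targets among the first $K$ variables, where
$$K=\max\{k:\ 1+D_k\le\alpha rT_k\},\qquad\max\emptyset=0.\tag{2.3}$$

A variable has a high score when its samples form two tight clusters, of whatever sizes. For $a=3$ we have $r=21.5$, and for $a=4$ we have $r>100$. The corresponding two-sided permutation values are 9 and 34.

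### 2.3 The random-cut procedure

Cutting at a random point gives the best constant and allows unequal groups.

*Algorithm 2: the random-cut procedure (Steps 3 and 4 are as above)*

1. For each $j$, draw $Z_j$ uniformly from $[\ell_j,h_j]$. Set $L_j=T$ if the cut at $Z_j$ matches, and $L_j=D$ otherwise.
2. Set $r=1/\kappa-1$ and $S_j=(h_j-\ell_j)/\xi_j$, where $\xi_j$ is a standard exponential variable.

All auxiliary draws are independent. In a balanced design $r=2^{n-1}-2$, which is the number of all the other ways to divide the samples into two nonempty parts.

### 2.4 The separation procedure

The third procedure is deterministic and is meant for dependent variables measured on comparable scales. It has one parameter $C>0$.

*Algorithm 3: the separation procedure*

1. For each variable $j$, let $b_j$ be the smallest distance between a case and a control. Let $w_j$ be the largest distance between two samples in the same group.
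2. Reject every $j$ with $b_j>C\max_i w_i$.

### 2.5 Control theorems

**Theorem 1.** *Under (IID), Algorithm 2 controls the FDR at level $\alpha$. So does Algorithm 1 when $n_0=n_1\ge3$.*

The next theorem concerns all procedures, whether or not they use decoys.

**Theorem 2.** *Let $1\le k\le m$ and $0<\alpha<1$.*

*(a) There is a procedure that controls the FDR at level $\alpha$ throughout (IID) and resolves $k$ signals if and only if $\alpha k\ge\kappa$.*

*(b) The same holds for (EX), with $\kappa_{\rm ex}$ in place of $\kappa$.*

*(c) Algorithm 2, which does not use $k$, resolves $k$ signals whenever $\alpha k\ge\kappa/(1-\kappa)$.*

The least favourable nulls in part (a) are of Cantor type. They consist of two distant clusters, each of which consists of two distant clusters, and so on.

For the remaining theorems, put $\varepsilon=\kappa/n$ and fix an integer $M$ with

$$n^2/M+M^2e^{-\varepsilon^2M/8}\le\varepsilon^2/16.\tag{2.4}$$

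Every sufficiently large $M$ qualifies, and the condition involves only $n_0$ and $n_1$.

**Theorem 3.** *Let the $n$ samples be i.i.d. points in a separable metric space. Let $b$ be the smallest distance between a case and a control, and let $w$ be the largest distance within a group.*

*(a) We have $\Pr(b>Mw)\le\kappa$. The constant $\kappa$ is sharp, even on the real line.*

*(b) If $n_0=n_1=3$, then $\Pr(b>3w)<0.0433$.*

*Consequently, under (DEP) and for every $m$, Algorithm 3 has FWER at most $\kappa$ when $C=M$. It has FWER below 0.0433 when $C=3$ and $n_0=n_1=3$.*

The two-sample $t$-value is

$$t=\Delta\sqrt{\frac{n_0n_1(n-2)}{n\,\mathrm{SS}}},$$

where $\Delta$ is the difference of the group means and SS is the within-group sum of squares. When $\mathrm{SS}=0$, set $|t|=\infty$ if $\Delta\ne0$, and $t=0$ otherwise.

**Theorem 4.** *Let the $n$ samples be i.i.d. from a distribution $F$ on the real line.*

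*(a) For every finite $c\ge n(M+2)$,*
$$\sup_F\Pr(|t|>c)=\kappa.$$

*(b) If $n_0=n_1=a\ge2$, then for every $F$,*
$$\Pr\{t^2>(a-1)(5a-1)\}\le\Pr(\text{the midrange cut matches})\le\frac{n}{(n-1)2^{n-1}}.$$

By Theorem 2 with $m=k=1$, the $t$-test with a large critical value therefore has the smallest worst-case level of any test that resolves one signal. Part (b) comes within a factor $n/(n-1)$ of this level at a moderate critical value.

## 3. Comparison of the procedures

### 3.1 The number of signals

Table 1 gives the least number of discoveries that each procedure can report, together with the limits from Theorem 2. The entries are computed from the formulas above, without simulation. The max method (Emery et al., 2019; Gimenez and Zou, 2019) is run with all $N/2-1$ balanced decoy splits.

**Table 1.** Minimum number of strong signals.

| Design | $\alpha$ | Max method | Limit under (EX) | Algorithm 1 | Algorithm 2 | Limit under (IID) |
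|---|---|---|---|---|---|---|
| 2+2 | 0.05 | 10 | 7 | – | 4 | 3 |
| 3+3 | 0.05 | 3 | 2 | 1 | 1 | 1 |
| 3+3 | 0.01 | 12 | 10 | 5 | 4 | 4 |
| 4+4 | 0.01 | 3 | 3 | 1 | 1 | 1 |
| 4+4 | 0.001 | 30 | 29 | 10 | 8 | 8 |
| 5+5 | 0.001 | 8 | 8 | 3 | 2 | 2 |

### 3.2 The size of the signals

Theorem 2 does not say how large a shift must be. For normal data, the following sizes suffice for the two deterministic procedures.

**Proposition 1.** *Fix $n_0,n_1,k,\alpha$ and $C$, and let $m\to\infty$. Suppose that the errors are standard normal and that exactly $k$ variables are shifted, each by at least $\delta_m$ in absolute value. All $k$ are rejected with probability tending to one*

*(a) by Algorithm 1, if $n_0=n_1\ge3$, the errors are independent, $\alpha rk\ge1$ and $\delta_m/m^{1/(n-2)}\to\infty$;*

*(b) by Algorithm 3, under any dependence, if $\delta_m>(2C+2)\sqrt{2\log(mn)}$.*

The order $m^{1/(n-2)}$ in part (a) is that of the Bonferroni critical value of the normal-theory $t$-test.

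## 4. An application to three replicates

Consider three cases and three controls, the design of the *Arabidopsis* data in He et al. (2018). A test of level 0.05 under exchangeability has power at most $1/2$ against one of the two directions of any given shift; see (S.2). For i.i.d. replicates, our theorems give the following.

- **One variable.** The test $|t|>\sqrt{28}\approx5.29$ has level $3/80=0.0375$. This critical value corresponds to a two-sided normal-theory $p$-value of about 0.0061. A nominal $p$-value below 0.006 is thus significant at the 5% level whatever the common distribution.
- **Confidence intervals.** In a shift model with any error distribution, the difference of means plus or minus $\sqrt{28}$ standard errors covers the shift with probability at least 0.9625. This follows by inverting the test.
- **Independent variables.** Algorithm 1 with $r=21.5$ can report a single gene at FDR 0.05, for any number of genes.
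- **Dependent variables.** Report each gene whose distance between the groups exceeds three times the largest within-group range of any gene. Under (DEP), the FWER is below 0.0433.

## 5. Related works

The threshold (2.3) is that of He et al. (2015, 2018) and of Selective SeqStep+ (Barber and Candès, 2015). Lemma 1 below is a form of their control theorem. We prove it by the leave-one-out argument of Barber, Candès and Samworth (2020). Our contribution to Theorem 1 is the construction of labels whose null odds exceed what permutations allow.

Multiple decoys were developed further by Emery et al. (2019) and Gimenez and Zou (2019). Barber and Samworth (2026) proved an FDR bound of $1.93\alpha$ for pooled permutation $p$-values of independent variables. Ignatiadis and Roquain (2026) allowed learned scores and identified the limits that a small group imposes on their procedures. Lee et al. (2026) treated competitions of varying size. These methods, like the max-$T$ method of Westfall and Young (1993), draw their validity from exchangeability or group invariance. Theorem 2(b) bounds every method that is valid under (EX), and Theorem 2(a) goes past that bound.

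The idea that an unconditional test can beat a permutation test goes back to Barnard (1945). For binary data with three observations per group, he assigns the most extreme table the one-sided level $1/64$ in place of Fisher's $1/20$. His test applies to continuous data if a cut is fixed in advance, but it then misses shifts that stay on one side of the cut. Theorem 2 shows that letting the data locate the cut raises the two-sided level only from $1/32$ to $1/31$. There is no conflict with the characterization of similar tests as permutation tests (Lehmann and Stein, 1949), because our tests are not similar: their null rejection probability depends on $F$.

The closest recent work is Vovk (2025) on conformal prediction, which corresponds to a group of size one. He uses the i.i.d. assumption to lower the smallest conformal $p$-value by a factor of about $e$. His separation predictors search a fixed sequence of thresholds, which is related to our random cut. With a group of size one, no such gain is compatible with our requirement of uniform power. The ratio in (2.1) then tends to $1/n$ as $p\to0$ (for $n\ge3$), and the necessity proof of Theorem 2 still applies.

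Our analysis of the random cut uses the consistency of the one-dimensional Mondrian process (Roy and Teh, 2009). Theorem 3 is an extremal result of the kind studied by Pippenger and Golumbic (1975) for graphs, Czabarka, Székely and Wagner (2017) for trees, and Bárány and Füredi (2019) for almost similar configurations. Iterated constructions and the equal-degree argument in its proof are standard tools in that area. To our knowledge, the constants in Theorems 2–4 have not been established before.

## 6. Conclusion

For i.i.d. replicates, permutations do not exhaust null-free inference. The exact threshold for detecting strong signals is $\kappa$, which is strictly smaller than the permutation threshold whenever both groups have at least two samples.

The gain concerns short lists and small samples, and we do not claim greater power in general. A null variable with one outlier produces a high-scoring decoy, so permutation methods may be preferable when there are many signals. Algorithm 2 has a noisy, scale-dependent score and serves mainly to attain the limit. The i.i.d. assumption is also a real one: randomly assigning a fixed set of units gives exchangeability only.

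The constant $M$ in (2.4) is very large. Finding the smallest critical value at which Theorem 4(a) holds, and the exact worst-case tail below it, remains open.

## Supplementary Material

### S1. Proof of Theorem 1

**Lemma 1.** *Suppose that the pairs $(S_j,L_j)$ are independent and that $\Pr(L_j=T\mid S_j)\le1/(1+r)$ for each true null. Then rule (2.3) has FDR at most $\alpha$.*

*Proof.* Condition on the scores and number the variables in sorted order. The labels remain independent, and $r\Pr(L_j=T)\le\Pr(L_j=D)$ for each true null.

Let $K_j$ be the value of $K$ after $L_j$ is set to $T$. Let $D^j$ count the decoys other than $j$ among the first $K_j$ variables. Neither quantity depends on $L_j$. If $j$ is rejected, then $K=K_j$ and $T_K\ge(1+D^j)/(\alpha r)$. Hence

$$\mathrm{FDR}\le\alpha r\sum_{j\text{ null}}\mathbb E\,\frac{\mathbf 1\{L_j=T,\ j\le K_j\}}{1+D^j}
\le\alpha\,\mathbb E\sum_j\frac{\mathbf 1\{L_j=D,\ j\le K_j\}}{1+D^j}.$$

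Suppose that $i$ and $j$ both contribute to the last sum, with $K_i\le K_j$. Both are decoys among the first $K_j$ variables. Relabelling either one gives the same counts at position $K_j$, so $K_i\ge K_j$. Thus all contributing indices share one value $K^*$. Each contributes $1/D_{K^*}$, and there are at most $D_{K^*}$ of them. ∎

**Lemma 2.** *For $2a$ i.i.d. samples in two groups of size $a\ge2$, the midrange cut matches with probability at most $4^{1-a}a/(2a-1)$. If $a\ge3$, Algorithm 1 satisfies $\Pr(L=T\mid S)\le\theta$.*

*Proof.* We use the following elementary fact. Among i.i.d. observations, select the one that maximizes a given function, breaking ties with fresh independent uniform marks. The selected index is uniform and independent of the selected value and mark. Given the index, value and mark, the other observations are i.i.d., with a law that does not depend on the index.

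Use this fact to select the minimum, and then the maximum of the rest. If the two values are equal, there is no match. Otherwise a match requires the two selected samples to belong to different groups, which has probability $a/(2a-1)$. It also requires $a-1$ specified remaining samples to fall on the low side and the other $a-1$ on the high side. The remaining samples are conditionally i.i.d., so this has probability $\{p(1-p)\}^{a-1}\le4^{1-a}$ for some $p$. This proves the first claim.

For the second claim, make a third selection: the remaining sample farthest from the set $\{\ell,h\}$. The three selected values determine $S$. Given the values and marks, the three indices form a uniformly random ordered triple. A match requires three things.

- The first two samples belong to different groups. This has probability $a/(2a-1)$.
- The third belongs to the group of the extreme on its own side. This has conditional probability $1/2$.
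- Of the other samples, $a-2$ specified ones fall on that side and $a-1$ fall on the other. This has conditional probability at most $\max_p p^{a-2}(1-p)^{a-1}$.

The maximum is at $p=(a-2)/(2a-3)$, and the product of the three factors is $\theta$. ∎

**Lemma 3.** *In Algorithm 2, $\Pr(L=T\mid S)\le\kappa$ for i.i.d. samples, and $\Pr(L=T\mid S)\le\kappa_{\rm ex}$ for exchangeable samples.*

*Proof.* If $\ell=h$, then $S=0$ and $L=D$, so only positive scores matter.

Take a unit-rate Poisson process of points $(z,\tau)\in\mathbb R\times(0,\infty)$, independent of the samples, and regard $\tau$ as time. Among the points with $z\in(\ell,h)$, select the earliest. Given the samples, its location is uniform, and its time is an independent exponential variable with rate $h-\ell$. So $(z,1/\tau)$ has the conditional law of $(Z,S)$, and we may use it in their place.

Now condition on the process, and let the samples be i.i.d. from $F$. Almost surely no location is an atom of $F$. For a point $(z,\tau)$, let $z^-<z<z^+$ be the nearest locations of earlier points. Let $p$ and $q$ be the $F$-masses of $(z^-,z)$ and $(z,z^+)$.

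This point is selected exactly when all samples lie in these two intervals and both intervals are occupied. That event has probability $g(p,q)$. The point is selected and its cut matches with probability $f(p,q)$. Summing (2.2) over the countably many points with $1/\tau$ in a Borel set $B\subset(0,\infty)$, and averaging over the process, gives

$$\Pr(L=T,\ S\in B)\le\kappa\Pr(S\in B).$$

For exchangeable samples, condition on the order statistics, $Z$ and $\xi$. The set of samples on the low side is then uniform among the sets of its size. It is one of the two groups with probability at most $\kappa_{\rm ex}$. ∎

Under (IID) the pairs $(S_j,L_j)$ are independent, so Lemmas 1–3 prove Theorem 1. ∎

### S2. Proof of Theorem 2

*Sufficiency.* Use the scores and labels of Algorithm 2. Reject the first $k$ variables if all of them are targets, and reject nothing otherwise.

Given the scores, let $v$ be the number of true nulls among the first $k$. By Lemma 3, the conditional FDR under (IID) is at most $v\kappa^v/k$. This is at most $\kappa/k$, because $\kappa\le1/2$. Under (EX) the same argument gives $\kappa_{\rm ex}/k$.

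As the shifts grow, the range of each shifted variable tends to infinity in probability. The fraction of that range lying between the two groups tends to one. Both quantities depend on $u_j$ and $v_j$ only through $u_j-v_j$, and the null scores do not change. Hence, with probability tending to one, the shifted variables are the first $k$ and are all targets.

So this rule resolves $k$ signals. Algorithm 2 does so too when $\alpha rk\ge1$, which is part (c).

*Necessity.* Take a level-$\alpha$ procedure that resolves $k$ signals. Let $J=\{1,\dots,k\}$, let $F_2,\dots,F_m$ be standard normal, and fix $\gamma\in(0,1)$. We will make variable 1 a true null while variables $2,\dots,k$ remain shifted. There are then only $k-1$ false nulls, so

$$\alpha\ge\mathrm{FDR}\ge\Pr(\text{variable 1 is rejected})/k.\tag{S.1}$$

For (IID), fix $p\in(0,1)$ and put $q=1-p$. Let $G_0$ be standard normal. Given $G_i$, choose $\delta_i>0$ such that, when $F_1=G_i$ and all shifts are at least $\delta_i$ in absolute value, all of $J$ is rejected with probability at least $1-\gamma$. Define

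$$G_{i+1}=p\,G_i+q\,G_i(\,\cdot-\delta_i).$$

Fix a depth $H$, and shift variables $2,\dots,k$ by $\max_{i<H}\delta_i$. Let $s_i$ be the infimum over $u$ of the probability of rejecting variable 1 when its samples are i.i.d. from $G_i(\,\cdot-u)$.

To sample from a translate of $G_{i+1}$, first choose a mixture component for each sample. With probability $p^n+q^n$, all samples choose the same component, and they are then i.i.d. from a translate of $G_i$. With probability $f(p,q)$, the cases choose one component and the controls choose the other, which gives a shift of size $\delta_i$. Therefore

$$s_{i+1}\ge(1-\gamma)f(p,q)+(p^n+q^n)s_i\qquad(i<H).$$

It follows that

$$s_H\ge(1-\gamma)\frac{f(p,q)}{g(p,q)}\{1-(p^n+q^n)^H\}.$$

By (S.1), $\alpha k\ge s_H$. Let $H\to\infty$ and $\gamma\to0$, and take the supremum over $p$. This gives $\alpha k\ge\kappa$.

For (EX), let $F_1$ be standard normal and take all shifts large. Let $\pi_+$ be the probability of rejecting variable 1, and let $\pi_-$ be this probability with $u_1$ and $v_1$ interchanged. Both tend to one as the shifts grow.

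Now permute the samples of variable 1 uniformly at random, which makes it a true null. With probability $1/N$ the permutation preserves the two groups. If $n_0=n_1$, it interchanges them with a further probability $1/N$. By (S.1),

$$\alpha k\ge\bigl(\pi_++\pi_-\mathbf 1\{n_0=n_1\}\bigr)/N.\tag{S.2}$$

The right side tends to $\kappa_{\rm ex}$. ∎

### S3. Proof of Theorem 3

Write $\rho$ for the metric and $\mathcal E=\{b>Mw\}$. Let $\lambda(\mu)$ be the probability of $\mathcal E$ for i.i.d. samples from $\mu$. For $x\ne y$, let $U(x,y)$ be the set of points within distance $\rho(x,y)/M$ of $x$ or of $y$. Put $\eta=\varepsilon/4$, and note that (2.4) implies $M\ge10$.

**Lemma 4.** *If $\nu$ is supported on at most $M$ points, then $\lambda(\nu)\le\kappa$. If also $\nu(U(x,y))<1-2\eta$ for all distinct support points $x,y$, then $\lambda(\nu)\le\kappa(1-\eta^2)$.*

*Proof.* Apply single-linkage clustering to the support. That is, start from singletons and repeatedly merge two clusters at the smallest distance from each other.

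Consider a sample in $\mathcal E$ and the first stage at which all distances between clusters exceed $w$. At that stage each group lies in a single cluster. Each cluster is connected by steps of length at most $w$, so its diameter is at most $(M-1)w<b$. The two groups thus lie in different clusters. Hence some merge joins a cluster containing all the cases to one containing all the controls.

Let merge $i$ join clusters $P_i$ and $Q_i$, of masses $p_i$ and $q_i$. Let $e_i$ be the conditional probability of $\mathcal E$ given that one group lies in $P_i$ and the other in $Q_i$. Put $g_i=g(p_i,q_i)$. This is the probability that $P_i\cup Q_i$ is the smallest cluster containing all the samples, so $\sum_i g_i\le1$. By (2.2),

$$\lambda(\nu)=\sum_i f(p_i,q_i)e_i\le\kappa\sum_i g_ie_i\le\kappa.$$

For the second claim, call merge $i$, and the cluster it creates, *good* if $e_i\ge1-\eta$. For a good merge, we can fix which group lies in which cluster, and fix the values $x,y$ of the first case and first control, so that $\mathcal E$ still has conditional probability at least $1-\eta$.

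On $\mathcal E$, the second case and the second control lie in $U(x,y)$, because $w<b/M\le\rho(x,y)/M$. Their conditional laws are $\nu$ conditioned on the two clusters. Hence

$$(1-\eta)(p_i+q_i)\le\nu(U(x,y))<1-2\eta,$$

and every good cluster has mass less than $1-\eta$.

Let $W$ be the sum of $g_i$ over the good merges. It is at most the probability that all samples lie in one maximal good cluster. The maximal good clusters are disjoint and have masses below $1-\eta$, so $W\le1-\eta$. Therefore

$$\sum_i g_ie_i\le W+(1-\eta)(1-W)\le1-\eta^2.\qquad∎$$

*Proof of part (a).* The event $\mathcal E$ is open, and finitely supported laws are weakly dense. By the portmanteau theorem, it suffices to treat finitely supported $\mu$.

Suppose that $\lambda(\mu)>\kappa$. Replace $\mu$ by a maximizer of $\lambda$ among all laws on the same finite set. We derive a contradiction in three steps.

*Step 1: two small balls carry almost all the mass.* We claim that $\mu(U(x,y))>1-\varepsilon$ for some distinct support points $x,y$.

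Suppose not. Draw $M$ points independently from $\mu$, and let $\nu$ be their empirical law. Given two of the draws with distinct values $x,y$, each of the other $M-2$ falls outside $U(x,y)$ independently, with probability at least $\varepsilon$. For $\nu(U(x,y))\ge1-2\eta$ to hold, at most $\varepsilon M/2$ of them can do so. This is at least $\varepsilon M/4$ below the mean, so by Hoeffding's inequality it has probability at most $e^{-\varepsilon^2M/8}$.

A union bound over the pairs, Lemma 4 and (2.4) give

$$\mathbb E\lambda(\nu)\le\kappa\bigl(1-\varepsilon^2/16+M^2e^{-\varepsilon^2M/8}\bigr)\le\kappa(1-n^2/M).$$

On the other hand, $n$ draws from $\nu$ use distinct indices with probability at least $1-n^2/M$. Given that they do, they are i.i.d. from $\mu$. So $\mathbb E\lambda(\nu)\ge(1-n^2/M)\lambda(\mu)$, which contradicts $\lambda(\mu)>\kappa$.

*Step 2: two larger balls carry all the mass.* Take $x,y$ from Step 1 and rescale so that $\rho(x,y)=1$.

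The function $\lambda$ is a homogeneous polynomial of degree $n$ in the point masses. At a maximizer, its partial derivatives at the points of positive mass are equal. By Euler's identity they equal $n\lambda(\mu)$. Thus every support point $z$ satisfies

$$\frac1n\sum_{i=1}^n\Pr(\mathcal E\mid X_i=z)=\lambda(\mu)>\kappa.\tag{S.3}$$

Suppose that $z$ is at distance more than $1/4$ from both $x$ and $y$. Let $X_i=z$, and let all the other samples lie in $U(x,y)$. The group of $z$ has another member, so $w>1/4-1/M$ and $b\le1+2/M$. Since $M\ge10$, the event $\mathcal E$ fails.

Hence $\Pr(\mathcal E\mid X_i=z)\le(n-1)\varepsilon<\kappa$ for every $i$, contrary to (S.3). So the support lies in the two closed balls of radius $1/4$ around $x$ and $y$.

*Step 3: recursion.* Let these balls have masses $p,q>0$, where $p+q=1$. If a group meets both balls, then $w\ge1/2$ and $b\le3/2$, so $\mathcal E$ fails. On $\mathcal E$, therefore, either the groups lie in different balls or all samples lie in one ball.

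By maximality, conditioning $\mu$ on a ball does not increase $\lambda$. Thus

$$\lambda(\mu)\le f(p,q)+(p^n+q^n)\lambda(\mu).$$

This gives $\lambda(\mu)\le f(p,q)/g(p,q)\le\kappa$, a contradiction.

For sharpness, note that on the real line the test $b>Mw$ resolves one signal. By Theorem 2(a) with $m=k=1$, its worst-case level is at least $\kappa$. ∎

*Proof of part (b).* Let $\mu$ be the law of the samples, and let $O(x,s)$ be the open ball of radius $s$ around $x$. Put

$$\psi(x,y)=\bigl\{\mu(O(x,\rho(x,y)/3))\ \mu(O(y,\rho(x,y)/3))\bigr\}^2.$$

Conditioning on the first case and the first control gives $\Pr(b>3w)\le\mathbb E\psi(X,Y)$, where $X$ and $Y$ are independent with law $\mu$. We bound the sum of $\psi$ over the three sides of an arbitrary triangle.

Name the vertices so that $\rho(x,y)\le\rho(y,z)\le\rho(x,z)$. Let $O=O(z,\rho(x,z)/3)$ and $s=\mu(O)$. Both balls centred at $z$ lie in $O$. All the balls centred at $x$ or $y$ are disjoint from $O$; for $y$ this uses $\rho(x,z)\le2\rho(y,z)$. The two balls in $\psi(x,y)$ are also disjoint from each other. Therefore

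$$\psi(x,z)+\psi(y,z)+\psi(x,y)\le2s^2(1-s)^2+(1-s)^4/16.$$

Put $\sigma=1-2s\in[-1,1]$. Using $(1-\sigma^2)^2\le1-\sigma^2$ and $(1+\sigma)^4\le1+4\sigma+11\sigma^2$, sixteen times the right side is

$$2(1-\sigma^2)^2+\frac{(1+\sigma)^4}{16}\le\frac{33}{16}+\frac\sigma4-\frac{21\sigma^2}{16}\le\frac{33}{16}+\frac1{84}.$$

Averaging over three i.i.d. vertices gives $\mathbb E\psi\le(33/16+1/84)/48<0.0433$. ∎

*Proof of FWER control.* Give the vectors of true null variables the maximum metric. If Algorithm 3 rejects a true null $j$, these $n$ i.i.d. vectors satisfy

$$b\ge b_j>C\max_i w_i\ge Cw.$$

Now apply part (a) or part (b). ∎

### S4. Proof of Theorem 4

*Part (a).* We have $|\Delta|\le b+2w$ and $\mathrm{SS}\ge w^2/2$. Also $n_0n_1(n-2)/n\le n^2/4$. If $w>0$ and $b\le Mw$, it follows that $|t|\le n(M+2)$. If $w=b=0$, then $t=0$.

So $|t|>c$ implies $b>Mw$, and Theorem 3(a) gives the upper bound. The test $|t|>c$ resolves one signal, so Theorem 2(a) gives the lower bound.

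*Part (b).* The second inequality is Lemma 2. For the first, suppose that $\ell<h$ and that the midrange cut does not match.

Call the group with the smaller mean the lower group, and take $\Delta\ge0$. After reflecting the data if necessary, some sample $x$ in the lower group is at least the midrange. Let $y$ be a sample equal to $\ell$; it is different from $x$. Then $2x-y\ge h$, and $h$ is at least the mean of the upper group. Write $e_x$ and $e_y$ for the residuals of $x$ and $y$ from their group means.

If $y$ is in the lower group, then $2e_x-e_y\ge\Delta$. The residuals in that group sum to zero, and the centred version of the vector $(2,-1,0,\dots,0)$ has squared length $5-1/a$. By the Cauchy–Schwarz inequality, $\Delta^2\le(5-1/a)\mathrm{SS}$.

If $y$ is in the upper group, then $2e_x-e_y\ge2\Delta$, and so $\Delta^2\le5\,\mathrm{SS}/4$.

In both cases,

$$t^2=a(a-1)\Delta^2/\mathrm{SS}\le(a-1)(5a-1).\qquad∎$$

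### S5. Proof of Proposition 1

*Part (a).* If a null variable has $d_j\le s$, then some two of its samples $X,X'$ have every other sample within $s|X-X'|$ of one of them. The normal density is less than one, so

$$\Pr(d_j\le s)\le n^2\,\mathbb E(4s|X_1-X_2|)^{n-2}=O(s^{n-2}).$$

Choose $s_m$ with $ms_m^{n-2}\to0$ and $s_m\delta_m\to\infty$. With probability tending to one, every null variable has $d_j>s_m$. Each shifted variable has $d_j=O_P(1/\delta_m)$ and is a target with probability tending to one. The shifted variables then occupy the first $k$ positions, and $\alpha rk\ge1$ gives $K\ge k$.

*Part (b).* Put $R=\sqrt{2\log(mn)}$. By a union bound, all errors are at most $R$ in absolute value with probability $1-O(1/R)$. On this event every $w_i\le2R$, and each shifted variable has $b_j\ge\delta_m-2R>2CR$. ∎
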